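\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\osc}{\operatorname{osc}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Sharp prophet inequalities for processes with stationary increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare optimal stopping with perfect foresight for continuous processes with stationary increments, without Markov, semimartingale or independence assumptions. Suppose first that the past is observed and that the horizon is constrained in the mean. If the prophet value of the time-reversed process grows subdiffusively, we bound it by an explicit average of optimal stopping values, and we construct processes attaining the bound. For $H$-self-similar processes, under an integrability condition, an explicit rule earns exactly the fraction $|1-2H|$ of the time-reversed prophet value. This constant is optimal for every $H\in(0,1)$. With a fixed deadline, no observed past and no time reversal, the worst ratio among $H$-self-similar processes obeying a fixed second moment bound is $1-(1+o(1))H\log\log(1/H)$ as $H\to0$. For fractional Brownian motion the relative loss is of exact order $H$, and a linear functional of the level-three signature attains this order.
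\end{abstract}

\section{Introduction}

Rough processes are widely used in finance, but their optimal stopping is mostly a numerical subject. For a continuous process $X$ with $X_0=0$, the basic problem is
\begin{equation}\label{eq:y}
y=\sup_{\tau\le1}E[X_\tau],
\end{equation}
where $\tau$ runs over the stopping times of $(X_t)_{t\in[0,1]}$. Becker et al.~\cite{BCJ} approach it with neural networks, and Bayer et al.~\cite{BHRS} with hitting times of half-spaces by the path signature. Bayer, Pelizzari and Schoenmakers~\cite{BPS} construct primal and dual signature algorithms, and prove convergence in a framework based on H\"older regularity of $X$. The underlying approximation theory has since been extended and quantified, see, e.g., Chevyrev et al.~\cite{CFLLOT} and Horvath et al.~\cite{HSSWZ}. Such results show that enough features suffice. They do not say what a good rule looks like, or how roughness affects the value.

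The usual test case is fractional Brownian motion (fBm) with Hurst parameter $H$. The values in \cite[Table 1]{BPS} vanish at $H=1/2$, grow about linearly on both sides, and are largest for the roughest paths. In this paper we show that a pattern of this kind follows from self-similarity and stationarity of the increments, and we find its sharp form.

Our benchmark is the \emph{prophet value}
\begin{equation}\label{eq:m}
m=E\Big[\sup_{t\in[0,1]}X_t\Big],
\end{equation}
which is the dual bound of Rogers~\cite{Rogers} for the zero martingale. For independent nonnegative rewards, a stopping rule obtains half of the prophet value, see Krengel and Sucheston~\cite{KS}. Under arbitrary dependence no fraction can be guaranteed uniformly in the number of rewards, see Hill and Kertz~\cite{HK}. We replace independence by stationarity of the increments.

In Section~\ref{sec:mean} we let the past $(X_t)_{t\le0}$ be observed, and we constrain the horizon in the mean. Let $v(T)$ be the supremum of $E[X_\tau]$ over stopping times with $E[\tau]\le T$. Let $\pi(T)$ be the supremum of $E[X_{-\rho}]$ over \emph{all} random times $\rho\ge0$ with $E[\rho]\le T$. This is the prophet value of the time-reversed process, and hence of $X$ itself if $X$ is reversible. Theorem~\ref{thm:general} shows that, if $\pi$ is finite and $\pi(T)=o(\sqrt T)$ as $T\to\infty$, then
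\begin{equation}\label{eq:main}
\pi(T)\le\int_0^1v(T/u^2)\,du .
\end{equation}
Equality occurs for a reversible process, and, without reversibility, for every concave profile $v$ satisfying mild growth conditions. For $H$-self-similar $X$ with $H<1/2$, the inequality reads $v\ge(1-2H)\pi$. For $H>1/2$ we obtain the constant $2H-1$, with the reversed process $-X_{-t}$. The constant $|1-2H|$ is optimal for every $H$, see Theorem~\ref{thm:ss}. The extremal processes are superpositions of reflected Brownian motions, and their value, optimal rule and dual martingale are explicit.

In Section~\ref{sec:deadline} we return to \eqref{eq:y} and \eqref{eq:m}, where there is a deadline, no past and no time reversal. For $H<1/2$, self-similarity and stationary increments alone then guarantee no positive fraction of $m$. If we also require $\|\sup_{[0,1]}X-X_1\|_{L^2}\le Km$ for a fixed $K>1$, Theorem~\ref{thm:deadline} gives
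\begin{equation}\label{eq:loglog}
\inf_X\frac ym=1-(1+o(1))\,H\log\log\frac1H,\qquad H\to0 .
\end{equation}
Thus, throughout this class, foresight becomes relatively worthless as $H\to0$.

Finally, in Section~\ref{sec:fbm} we treat fBm with $H\le1/4$. Here $1-y/m$ is of exact order $H$. This order is attained by an explicit half-space rule for the signature of level three, although the rough path lift has about $1/H$ levels. Some memory is needed, since every continuous nonincreasing exercise boundary has relative loss at least $(\frac12-o(1))H\log(1/H)$.

Let us mention the closest earlier ideas. Prophet inequalities with observation costs are known for independent rewards, see Samuel-Cahn~\cite{SC}. Penalized suprema were used to control processes at arbitrary random times by Barlow et al.~\cite{BJY}, and maximal inequalities for stopped fBm were given by Novikov and Valkeila~\cite{NV}. Our stopping rule uses the stationary workload of Loynes~\cite{Loynes} and the equality in law of age and residual time, see Baccelli and Br\'emaud~\cite{BB}. A related factor $2$ separates trend following from contrarian trading in Pastukhov~\cite{Pastukhov}. After the substitution $s=T/u^2$, \eqref{eq:main} has the weight $s^{-3/2}$ of the $L^2$ maximal inequality of Peligrad and Utev~\cite{PU}. To our knowledge, the inequalities above and their extremal processes are new. We do not know whether $|1-2H|$ remains optimal among reversible self-similar processes, and we do not determine the exact value \eqref{eq:y} for fBm.

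\subsection{Notation}

Throughout, $X$ has continuous paths and $X_0=0$. It has \emph{stationary increments} if $(X_{h+t}-X_h)_t$ has the law of $X$ for every $h$. We call it \emph{$H$-sssi}, for $H\in(0,1)$, if in addition $(X_{rt})_t$ has the law of $r^HX$ for every $r>0$. An integrable $H$-sssi process is centered, because $2E[X_1]=E[X_2]=2^HE[X_1]$. We write $\osc_If=\sup_If-\inf_If$. The letter $N$ denotes a standard normal variable independent of everything else, and $c,C$ denote positive absolute constants which may change from line to line. Suprema of expectations are taken over those times for which the expectation is defined.

\section{Optimal stopping with a mean horizon}\label{sec:mean}

\subsection{Framework and main results}

Let $X$ be indexed by $\R$, and let $(\mathcal F_t)_{t\ge0}$ be a filtration such that $X_s$ is $\mathcal F_t$-measurable for all $-\infty<s\le t$. To allow randomization, we assume that there is an $\mathcal F_0$-measurable uniform variable independent of $X$. Define
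\begin{gather*}
v(T)=\sup_{E[\tau]\le T}E[X_\tau],\qquad
\pi(T)=\sup_{E[\rho]\le T}E[X_{-\rho}],\\
p(\lambda)=E\Big[\sup_{t\ge0}(X_{-t}-\lambda t)\Big],
\end{gather*}
where $\tau$ is a stopping time and $\rho\ge0$ is any random variable. Clearly
\begin{equation}\label{eq:weak}
\pi(T)\le p(\lambda)+\lambda T,\qquad T\ge0,\ \lambda>0.
\end{equation}
Taking for $\rho$ a maximizer of $X_{-t}-\lambda t$ on $[0,n]$ and letting $n\to\infty$, we also get $p(\lambda)\le\sup_T(\pi(T)-\lambda T)$. In particular, $p$ is finite if $\pi$ is finite and sublinear.

\begin{assumption}\label{ass}
$X$ has stationary increments, and $p(\lambda)<\infty$ for all $\lambda>0$.
\end{assumption}

\begin{theorem}\label{thm:general}
\begin{itemize}
\item[(i)] Under Assumption~\ref{ass}, we have $\pi(T)=\inf_{\lambda>0}(p(\lambda)+\lambda T)$ for $T>0$, and
\begin{equation}\label{eq:diff}
v(T)\ge\pi(T)-2T\pi'(T)
\end{equation}
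wherever $\pi$ is differentiable. If $\liminf_{S\to\infty}\pi(S)/\sqrt S=0$, then \eqref{eq:main} holds for all $T>0$.
\item[(ii)] Let $w:[0,\infty)\to[0,\infty)$ be concave, with $w(T)=O(T^\epsilon)$ as $T\to0$ for some $\epsilon>0$, and $\int_1^\infty w(s)s^{-3/2}ds<\infty$. Then there is a process satisfying all hypotheses of (i) for which $v=w$ and equality holds in \eqref{eq:main} for all $T>0$.
\end{itemize}
\end{theorem}

For an $H$-sssi process we put $\widehat X_t=X_{-t}$ if $H\le1/2$, and $\widehat X_t=-X_{-t}$ if $H>1/2$. Let $\widehat\pi(T)=\sup_{E[\rho]\le T}E[\widehat X_\rho]$.

\begin{theorem}\label{thm:ss}
Let $H\in(0,1)$.
\begin{itemize}
\item[(i)] Let $X$ be $H$-sssi with $E[\sup_{t\ge0}(\widehat X_t-t)]<\infty$. For every $T>0$ there is a stopping time $\tau$ with $E[\tau]\le T$ and
\[
E[X_\tau]=|1-2H|\,\widehat\pi(T).
\]
\item[(ii)] There is such a process with $\widehat\pi(T)>0$ and $v(T)=|1-2H|\,\widehat\pi(T)$ for all $T>0$.
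\end{itemize}
\end{theorem}

\begin{remark}\label{rmk:moment}
The integrability condition in (i) holds if $\widehat M=\sup_{[0,1]}\widehat X$ belongs to $L^q$ for some $q>1/(1-H)$. Indeed,
\[
\sup_{t\ge0}(\widehat X_t-t)\le\widehat M+\sum_{k\ge0}\Big(\sup_{[0,2^{k+1}]}\widehat X-2^k\Big)^+,
\]
and the $k$-th summand has mean at most $2^{(k+1)Hq-k(q-1)}E[\widehat M^q]$.
\end{remark}

We record two consequences in which no time reversal appears.

\begin{corollary}
If $X$ is $H$-sssi with $H<1/2$ and $\sup_{[0,1]}|X|\in L^2$, then $v(1)\ge(1-2H)m$. If $X$ is a two-sided fBm with any $H\in(0,1)$, then
\[
v(T)\ge|1-2H|\sup_{E[\rho]\le T}E[X_\rho].
\]
\end{corollary}

\begin{proof}
In the first case $\widehat M$ has the law of $\sup_{[0,1]}X-X_1$. Hence Remark~\ref{rmk:moment} applies with $q=2$, and $\widehat\pi(1)\ge E[\widehat M]=m$. In the second case $\widehat X$ has the law of $X$ and $\widehat M$ has all moments. For $E[\rho]\le T$, the formula in Theorem~\ref{thm:general}(i) gives $E[X_\rho]\le\inf_\lambda(p(\lambda)+\lambda T)=\widehat\pi(T)$.
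\end{proof}

\subsection{Primal bounds from a descending reserve price}

Fix $\lambda>0$. Consider a reserve price which falls at speed $\lambda$ and is pushed up by $X$. Its distance to $X$ is
\begin{equation}\label{eq:R}
R^\lambda_t=\sup_{s\le t}\big(X_s-\lambda(t-s)\big)-X_t,\qquad t\in\R.
\end{equation}
We stop at the next contact, and the reversed prophet selects the previous one:
\[
\tau_\lambda=\inf\{t\ge0:R^\lambda_t=0\},\qquad a_\lambda=\inf\{t\ge0:R^\lambda_{-t}=0\}.
\]

\begin{lemma}\label{lem:identity}
Under Assumption~\ref{ass}, the stopping time $\tau_\lambda$ and the random time $a_\lambda$ have the same law, with mean $T_\lambda\le2p(\lambda/2)/\lambda$. Moreover,
\begin{equation}\label{eq:identity}
E[X_{\tau_\lambda}]=p(\lambda)-\lambda T_\lambda,\qquad
E[X_{-a_\lambda}]=p(\lambda)+\lambda T_\lambda=\pi(T_\lambda),
\end{equation}
and $-T_\lambda$ is a subgradient of the convex function $p$ at $\lambda$.
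\end{lemma}

\begin{proof}
Since $R_0^{\lambda/2}<\infty$, we have $X_s+\lambda s\to-\infty$ as $s\to-\infty$. Thus $A_t=\sup_{s\le t}(X_s+\lambda s)$ is finite, attained and continuous in $t$. So $R^\lambda_t=A_t-X_t-\lambda t$ is continuous and adapted, and $a_\lambda<\infty$. As $R^\lambda$ is stationary,
\[
P(\tau_\lambda>u)=P(R^\lambda>0\text{ on }[0,u])=P(R^\lambda>0\text{ on }[-u,0])=P(a_\lambda>u).
\]
The process $A$ is constant on intervals where $R^\lambda>0$, and hence on $[-a_\lambda,\tau_\lambda]$. Evaluating it at both endpoints and at $0$ gives
\begin{equation}\label{eq:pathwise}
X_{\tau_\lambda}+\lambda\tau_\lambda=R^\lambda_0=X_{-a_\lambda}-\lambda a_\lambda .
\end{equation}
In particular $R_0^{\lambda/2}\ge X_{-a_\lambda}-\lambda a_\lambda/2\ge\lambda a_\lambda/2$, which bounds $T_\lambda$. Taking expectations in \eqref{eq:pathwise} and using \eqref{eq:weak} gives \eqref{eq:identity}. Finally, \eqref{eq:weak} yields $p(\mu)+\mu T_\lambda\ge p(\lambda)+\lambda T_\lambda$ for all $\mu>0$.
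\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
By Lemma~\ref{lem:identity}, $T_\mu$ is nonincreasing and tends to $0$ as $\mu\to\infty$. Fix $T>0$ and put $\lambda=\inf\{\mu>0:T_\mu\le T\}$.

If $\lambda>0$, take $0<\mu_1<\lambda<\mu_2$. Use the uniform variable to choose $\mu\in\{\mu_1,\mu_2\}$ at random, in such a way that $E[T_\mu]=T$. Then $\tau_\mu$ and $a_\mu$ have mean $T$. Letting $\mu_1,\mu_2\to\lambda$ in \eqref{eq:identity}, we get
\[
v(T)\ge p(\lambda)-\lambda T,\qquad\pi(T)\ge p(\lambda)+\lambda T .
\]
If $\lambda=0$, the same bounds follow by letting $\mu\downarrow0$, with $p(0):=p(0+)\le\pi(T)<\infty$, and \eqref{eq:weak} extends to $\lambda=0$.

In both cases $S\mapsto p(\lambda)+\lambda S$ is a supporting line of $\pi$ at $T$. This proves the formula for $\pi$, its concavity, and \eqref{eq:diff}. Now \eqref{eq:diff} says that the locally Lipschitz function $\pi(s)/\sqrt s$ has derivative at least $-\frac12v(s)s^{-3/2}$ almost everywhere. Therefore
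\[
\frac{\pi(T)}{\sqrt T}\le\liminf_{S\to\infty}\frac{\pi(S)}{\sqrt S}+\frac12\int_T^\infty v(s)s^{-3/2}ds,
\]
and the substitution $s=T/u^2$ gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ss}(i)]
Put $\widetilde X_t=\widehat X_{-t}$, which is $X_t$ for $H\le1/2$ and $-X_t$ otherwise. We apply the above to $\widetilde X$, whose function $\pi$ is $\widehat\pi$. By scaling, its function $p$ is $p(1)\lambda^{-H/(1-H)}$, so $\widehat\pi(T)=\widehat\pi(1)T^H$. If $\widehat\pi(1)=0$, take $\tau=0$. Otherwise choose $\lambda=\widehat\pi'(T)=H\widehat\pi(T)/T$. By \eqref{eq:weak} and \eqref{eq:identity}, $\widehat\pi$ has a supporting line of slope $\lambda$ at $T_\lambda$, and thus $T_\lambda=T$. Consequently
\[
E[\widetilde X_{\tau_\lambda}]=\widehat\pi(T)-2\lambda T=(1-2H)\widehat\pi(T).\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:general}(i) also holds in discrete time. The first equalities in \eqref{eq:identity} and \eqref{eq:pathwise} then become ``$\ge$'', which is all that its proof uses.
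\end{remark}

\subsection{Dual bounds and extremal processes}\label{sec:extremal}

Let $B$ be a two-sided Brownian motion, and let $Q^b$ be the process \eqref{eq:R} for $X=B$ and $\lambda=b$. It is a stationary reflected Brownian motion,
\begin{equation}\label{eq:Q}
Q^b_t=Q^b_0-B_t-bt+L^b_t,
\end{equation}
where $L^b$ is nondecreasing, $L_0^b=0$, and $L^b$ grows only on $\{Q^b=0\}$. The variable $2bQ_0^b$ is standard exponential, and $E[L^b_t]=bt$ by stationarity. From the definition, $Q^b_t$ is nonincreasing in $b$, and
\begin{equation}\label{eq:osc}
|Q^b_t-Q^b_s|\le\osc_{[s,t]}B+b(t-s),\qquad s\le t.
\end{equation}
For fixed $t$, the family $(Q^b_t)_{b>0}$ encodes the concave majorant of the past of $B$, studied by Groeneboom~\cite{Groeneboom}.

Let $\nu$ be a measure on $(0,\infty)$ such that
\begin{equation}\label{eq:nu}
\int_{(0,1]}b\,\nu(db)+\int_{(1,\infty)}b^{\epsilon-1}\nu(db)<\infty\quad\text{for some }\epsilon>0.
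\end{equation}
Choose constants $(k_\beta)_{\beta>0}$ with $k_{\beta'}-k_\beta=\nu((\beta,\beta'])$ for $\beta<\beta'$, and define
\begin{equation}\label{eq:extremal}
X_t=k_\beta B_t+\int_{(0,\beta]}(bt-L^b_t)\,\nu(db)+\int_{(\beta,\infty)}(Q^b_0-Q^b_t)\,\nu(db).
\end{equation}
The integrals converge locally uniformly, see Appendix~\ref{app:mean}. By \eqref{eq:Q}, $X$ does not depend on $\beta$. It is continuous and has stationary increments. We use the filtration of $B$, enlarged by an independent uniform variable.

\begin{proposition}\label{prop:solve}
Let $T>0$ and $\beta=(2T)^{-1/2}$. For the process \eqref{eq:extremal}, the first zero $\tau^B$ of $Q^\beta$ in $[0,\infty)$ is optimal, and
\begin{equation}\label{eq:value}
v(T)=\int\min\Big(bT,\frac1{2b}\Big)\nu(db).
\end{equation}
If $-a^B$ is the last zero of $Q^\beta$ in $(-\infty,0]$, then $E[a^B]=T$ and
\begin{equation}\label{eq:back}
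E[X_{-a^B}]=\frac{k_\beta}\beta-T\int_{(0,\beta]}b\,\nu(db)+\int_{(\beta,\infty)}\frac{\nu(db)}{2b}.
\end{equation}
\end{proposition}

\begin{proof}
For $B$ we have $p(\lambda)=1/(2\lambda)$. So Lemma~\ref{lem:identity} gives $E[\tau^B]=E[a^B]=T$ and $E[B_{-a^B}]=1/\beta$. Since $L^b_t\ge0$ for $t\ge0$, and $Q^b\ge0$, we have the pathwise dual bound
\begin{equation}\label{eq:dual}
X_t-k_\beta B_t\le t\int_{(0,\beta]}b\,\nu(db)+\int_{(\beta,\infty)}Q^b_0\,\nu(db),\qquad t\ge0.
\end{equation}
By Wald's identity, $E[B_\tau]=0$ for integrable stopping times. This gives ``$\le$'' in \eqref{eq:value}.

Now let $t\in\{-a^B,\tau^B\}$. For $b>\beta$ we have $0\le Q^b_t\le Q^\beta_t=0$. For $b\le\beta$ we have $Q^b\ge Q^\beta>0$ on $(-a^B,\tau^B)$, so that $L^b_t=0$. Hence the two sides of \eqref{eq:dual} agree at both times, and we take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(ii)]
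We have $w(0+)=0$ and $w'(\infty)=0$, so $w(T)=\int\min(T,s)\,(-w'')(ds)$. The substitution $s=1/(2b^2)$ puts $w$ in the form \eqref{eq:value}, for some measure $\nu$. With $\beta=(2T)^{-1/2}$, direct integration gives
\[
g_b(T):=\int_0^1\min\Big(\frac{bT}{u^2},\frac1{2b}\Big)du=
\begin{cases}1/\beta-bT,&b\le\beta,\\ 1/(2b),&b>\beta.\end{cases}
\]
By hypothesis,
\[
G(T):=\int g_b(T)\,\nu(db)=\int_0^1w(T/u^2)\,du=\frac{\sqrt T}2\int_T^\infty w(s)s^{-3/2}ds
\]
is finite and $o(\sqrt T)$. Taking $T=1/2$ shows that $\nu((0,1])<\infty$. Moreover, $\nu([r,2r])\le4r\,w(1/(2r^2))=O(r^{1-2\epsilon})$ as $r\to\infty$, so \eqref{eq:nu} holds.

Choose $k_\beta=\nu((0,\beta])$, that is, $X_t=\int(Q_0^b-Q^b_t)\,\nu(db)$. Proposition~\ref{prop:solve} gives $v=w$ and $\pi\ge G$. For the converse, let $\pi_b$ be the function $\pi$ of the single process $Q_0^b-Q^b_t$. Since $\pi_b\le1/(2b)$, part (i) and \eqref{eq:value} for the Dirac measure at $b$ give $\pi_b\le g_b$. If $E[\rho]\le T$, then $E[(Q_0^b-Q^b_{-\rho})^+]\le\pi_b(T)$, because we may replace $\rho$ by $0$ where the difference is negative. Integrating in $b$ gives $\pi\le G$. Thus $\pi=G$, and the hypotheses of (i) hold.
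\end{proof}

\begin{remark}
Stationary reflected Brownian motion is reversible. Hence $Q_0^b-Q_t^b$ attains equality in \eqref{eq:main} with the ordinary, forward-looking prophet.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:ss}(ii)]
For $H=1/2$ take $X=B$. Otherwise take
\[
\nu(db)=b^{-2H}db,\qquad k_\beta=\frac{\beta^{1-2H}}{1-2H}
\]
in \eqref{eq:extremal}. If $\widetilde Q,\widetilde L$ are built from $\widetilde B_t=r^{-1/2}B_{rt}$, then $Q^b_{rt}=\sqrt r\,\widetilde Q_t^{b\sqrt r}$, and likewise for $L$. Writing $X_{rt}$ with the splitting point $\beta/\sqrt r$ shows that $X$ is $H$-sssi.

For $H<1/2$, the integrability condition follows from the preceding proof. For $H>1/2$ and $t\in[0,1]$, we use $\beta=1$ and $L^b_{-t}\le0$ to get
\[
-X_{-t}\le|k_1B_{-t}|+\frac1{2-2H}+\frac{Q^1_{-t}}{2H-1}.
\]
The supremum of the right-hand side has all moments, so Remark~\ref{rmk:moment} applies.

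Finally, \eqref{eq:value} and \eqref{eq:back} give
\begin{align*}
v(T)&=\frac{(2T)^H}{4H(1-H)},\\
E[X_{-a^B}]&=(2T)^H\Big(\frac1{1-2H}-\frac1{4(1-H)}+\frac1{4H}\Big)=\frac{v(T)}{1-2H}.
\end{align*}
Hence $\widehat\pi(T)\ge v(T)/|1-2H|>0$. Part (i) gives the opposite inequality.
\end{proof}

\section{Optimal stopping with a deadline}\label{sec:deadline}

We return to \eqref{eq:y} and \eqref{eq:m}, so that only $(X_t)_{t\in[0,1]}$ is observed. We consider $H$-sssi processes with
\begin{equation}\label{eq:kappa}
0<m<\infty,\qquad\kappa:=\frac1m\Big\|\sup_{[0,1]}X-X_1\Big\|_{L^2}<\infty .
\end{equation}
Such a process is integrable, hence centered, and so $\kappa\ge1$.

\begin{theorem}\label{thm:deadline}
\begin{itemize}
\item[(i)] Let $H\le1/16$ and let $X$ be $H$-sssi with \eqref{eq:kappa}. Then, with $\Lambda=\log\log(\kappa/H)$,
\[
y\ge\big(1-H(\Lambda+\log\Lambda+11)\big)\,m .
\]
\item[(ii)] For every $K>1$ and all sufficiently small $H$, there is an $H$-sssi process with \eqref{eq:kappa} and $\kappa\le K$ such that
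\[
y\le\big(1-H(\log\log(1/H)-3)\big)\,m .
\]
\item[(iii)] For every $H<1/2$, the infimum of $y/m$ over all $H$-sssi processes with \eqref{eq:kappa} is $0$.
\end{itemize}
\end{theorem}

Parts (i) and (ii) together give \eqref{eq:loglog}.

\subsection{Primal bounds from an accelerating reserve price}

To meet the deadline, we observe the first half of the path and then lower the reserve price at exponentially growing speed.

\begin{proof}[Proof of Theorem~\ref{thm:deadline}(i)]
Put $S=\sup_{[0,1/2]}X$, $A=4\log(\kappa/H)$ and $x(t)=Hm\,e^{A(t-1/2)}$, so that $E[S]=2^{-H}m$ and $x(1)=m\kappa^2/H$. Let
\[
\tau=\inf\{t\ge1/2:X_t\ge S-x(t)\}\wedge1 .
\]
Then $S-X_\tau\le x(\tau)+(\sup_{[0,1]}X-X_1-x(1))^+$. Since $(z-x)^+\le z^2/(4x)$, the last term has mean at most $Hm/4$.

Note that $\Lambda\ge1$, and put $\delta=1/(A\Lambda)<1/2$. The nonnegative variable $D=\sup_{[0,1]}X-\sup_{[1-\delta,1]}X$ has mean $(1-\delta^H)m\le Hm\log(1/\delta)$. For $t\in[\frac12+\delta,1)$, the event $\{\tau>t\}$ implies
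\[
\sup_{[0,t]}X-\sup_{[t-\delta,t]}X>x(t-\delta).
\]
By stationarity of the increments, the left-hand side has the law of $\sup_{[1-t,1]}X-\sup_{[1-\delta,1]}X$, which is at most $D$. Therefore
\begin{align*}
E[x(\tau)]&\le x(\tfrac12+\delta)+\int_{1/2+\delta}^1P\big(D>e^{-A\delta}x(t)\big)\,dx(t)\\
&\le e^{A\delta}\big(Hm+E[D]\big).
\end{align*}
Now $e^{A\delta}\le1+2/\Lambda$ and $\log(1/\delta)=\Lambda+\log\Lambda+\log4$. Altogether,
\[
\frac{m-E[X_\tau]}{Hm}\le\log2+\frac14+\Big(1+\frac2\Lambda\Big)(\Lambda+\log\Lambda+1+\log4),
\]
which is at most $\Lambda+\log\Lambda+11$.
\end{proof}

\subsection{Dual bounds and the iterated logarithm}

The worst processes have rare, deep troughs whose depth evolves as a martingale. Such a trough usually ends quickly, so it hardly affects the prophet. For a stopping rule, however, waiting only helps once the depth reaches a cap. We build these troughs from the processes $Q^b$ of Section~\ref{sec:extremal}.

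For $H<1/2$ and $n\ge1$, let $\varphi(z)=e^{z\wedge n}-1$ and $Y^b_t=\varphi(2bQ^b_t)$, and put
\begin{equation}\label{eq:trough}
X_t=\int_0^\infty(Y^b_0-Y^b_t)\,b^{-1-2H}db .
\end{equation}
By \eqref{eq:osc},
\begin{equation}\label{eq:dom}
|Y^b_t-Y^b_s|\le e^n\min\big\{1,\ 2b\,\osc_{[s,t]}B+2b^2(t-s)\big\},\qquad s\le t.
\end{equation}
Hence $X$ is continuous, $\sup_{[0,1]}|X|\in L^2$, and we may exchange expectations with the integral in $b$. The scaling of $Q^b$ used above shows that $X$ is $H$-sssi.

\begin{proposition}\label{prop:trough}
The process \eqref{eq:trough} satisfies
\[
m\ge\frac n{2H},\qquad y\le\frac{n}{2H}\cdot\frac{(2/n)^H}{1-H}.
\]
If $H\le1/4$, then also $\kappa\le1+Ce^n\sqrt H/n$.
\end{proposition}

\begin{proof}
Since $2bQ^b_t$ is standard exponential, $E[Y^b_t]=\int_0^\infty\varphi'(z)e^{-z}dz=n$.

Let $\rho$ be the maximizer of $B$ on $[0,1]$. By the definition of $Q^b$, we have $Q^b_\rho\le(Q^b_0-B_\rho)^+$ for all $b$. The variable $B_\rho$ is independent of $Q_0^b$ and has the law of $|N|$. The lack of memory of the exponential law gives $E[Y^b_\rho]\le nE[e^{-2b|N|}]$. Thus
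\[
m\ge n\int_0^\infty E\big[1-e^{-2b|N|}\big]b^{-1-2H}db=\frac n{2H}\,\Gamma(1-2H)\,E\big[(2|N|)^{2H}\big].
\]
Here $\Gamma(1-2H)\ge1$. The last factor is at least $1$ by Jensen's inequality, since $E[\log(2|N|)]=(\log2-\gamma)/2>0$, where $\gamma$ is Euler's constant.

Next, $\varphi''=\varphi'$ away from $n$, $\varphi'(0)=1$, and the bounded function $\varphi'$ jumps downwards at $n$. By \eqref{eq:Q} and the It\^o--Tanaka formula, $Y^b-2bL^b$ is a supermartingale in the filtration of $B$. For every stopping time $\tau\le1$ we get
\[
E[Y^b_\tau]\ge E[Y_1^b]-2bE[L^b_1]=n-2b^2 .
\]
Since also $Y^b\ge0$,
\[
y\le\int_0^\infty\min(n,2b^2)\,b^{-1-2H}db=\frac{n\,(2/n)^H}{2H(1-H)} .
\]
The estimate for $\kappa$ is proved in Appendix~\ref{app:deadline}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deadline}(ii) and (iii)]
We have $y/m\le(2/n)^H/(1-H)$, and (iii) follows by letting $n\to\infty$. For (ii) take $n=\frac12\log(1/H)$. As $H\to0$ we get $\kappa\le1+C/n\to1$ and
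\[
y/m\le1-H\big(\log\log(1/H)-\log4-1+o(1)\big).\qedhere
\]
\end{proof}

\section{Fractional Brownian motion}\label{sec:fbm}

Let $X$ be fBm on $[0,1]$, with $E[(X_t-X_s)^2]=|t-s|^{2H}$ and $H\le1/4$. We use the bounds
\begin{equation}\label{eq:BMNZ}
c/\sqrt H\le m\le C/\sqrt H
\end{equation}
of Borovkov et al.~\cite[Theorem 2.1]{BMNZ}, see also Bisewski~\cite{Bisewski}.

\subsection{A stopping rule of signature level three}

Write $\int_0^ts\,dX_s=tX_t-\int_0^tX_s\,ds$, and define
\begin{equation}\label{eq:rule}
\tau^*=\inf\Big\{t\in[0,1]:(1-t)\int_0^ts\,dX_s\ge m\,t(1-t)+\sqrt H(1-2t)\Big\}.
\end{equation}
Let $\mathbf X^{<\infty}$ be the signature of $(t,X_t)$, with the letter $\mathtt1$ for time and $\mathtt2$ for $X$. By the shuffle identity, $\tau^*$ is the first time at which $\langle\mathbf X^{<\infty}_{0,t},\ell\rangle\ge\sqrt H$, where
\[
\ell=\mathtt{12}-2\cdot\mathtt{112}-\mathtt{121}+2m\cdot\mathtt{11}+(2\sqrt H-m)\cdot\mathtt1 .
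\]
So it is a half-space rule in the sense of \cite{BHRS}.

\begin{theorem}\label{thm:fbm}
For all $H\le1/4$,
\[
m-C\sqrt H\le E[X_{\tau^*}]\le y\le m-c\sqrt H .
\]
In particular, $cH\le1-y/m\le CH$.
\end{theorem}

The proof uses a stationary version of $X$, which also appears in Wu et al.~\cite{WMB}. By P\'olya's criterion, there is a continuous centered stationary Gaussian process $U$ on $\R$ with covariance $\frac12(1-|t|^{2H})^+$. We may take $X_t=U_t-U_0$ on $[0,1]$. Put
\[
M=\sup_{[0,1]}U,\qquad J_t=\frac1{\sqrt H}\int_0^tU_s\,ds,\qquad\Xi=\sup_{0<t\le1}\frac{|J_t|}{\sqrt t},
\]
so that $E[M]=m$. The following estimates are proved in Appendix~\ref{app:fbm}.

\begin{lemma}\label{lem:gauss}
We have $E[\Xi^2]\le C$. For every interval $I\subset[0,1]$ of length $\delta>0$,
\begin{gather}
E\big|\sup\nolimits_IU-\delta^Hm\big|\le C\sqrt{H\log(e/\delta)},\label{eq:conc}\\
P\Big(\sup\nolimits_IU\le m-\frac{\sqrt H}{4\delta}\Big)\le C\delta^2.\label{eq:tail}
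\end{gather}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fbm}]
\emph{Primal bound.} The inequality in \eqref{eq:rule} fails at $t=0$ and holds strictly at $t=1$. For $0<t<1$ it is equivalent to
\begin{equation}\label{eq:ruleU}
U_t\ge m+\sqrt H\Big(\frac{J_t+1}t-\frac1{1-t}\Big).
\end{equation}
So $0<\tau^*<1$, and \eqref{eq:ruleU} holds at $\tau^*$. Since $(J_t+1)/t\ge1/t-\Xi/\sqrt t\ge-\Xi^2/4$,
\[
E[X_{\tau^*}]=E[U_{\tau^*}]\ge m-\sqrt H\Big(\frac{E[\Xi^2]}4+E\Big[\frac1{1-\tau^*}\Big]\Big).
\]
Let $\delta\le1/4$. If $\tau^*>1-\delta$, then \eqref{eq:ruleU} fails on $I=[1-2\delta,1-\delta]$, so
\[
\sup\nolimits_IU\le m+\sqrt H\Big(\sqrt2\,\Xi+2-\frac1{2\delta}\Big).
\]
Then either $\sqrt2\,\Xi+2>1/(4\delta)$, or the event in \eqref{eq:tail} occurs. Hence $P(\tau^*>1-\delta)\le C\delta^2$, and $E[1/(1-\tau^*)]\le C$.

\emph{Dual bound.} The function $\frac12(1-2H-|t|^{2H}+2H|t|)1_{\{|t|\le1\}}$ is continuous, even, and convex on $(0,\infty)$, so it is a covariance as well. Its increment variances are $|t|^{2H}-2H|t|$ for $|t|\le1$. We may therefore realize fBm on $[0,1]$ as
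\[
X=X'+\sqrt{2H}\,W,
\]
where $W$ is a Brownian motion independent of the continuous process $X'$. Since $W$ is a martingale in the joint filtration, $y\le E[\sup_{[0,1]}X']$.

Let $\theta$ be the first maximizer of $X'$ on $[0,1]$. Let $\theta'$ be its first maximizer on $[0,\frac13]$ if $\theta\ge\frac12$, and on $[\frac23,1]$ otherwise. Then $|\theta-\theta'|\ge1/6$. The variable $\Delta=X'_\theta-X'_{\theta'}$ is at most the sum of $\sup_{[0,1]}X'-\sup_IX'$ over these two intervals $I$. Comparing $X'$ with $X$ and using \eqref{eq:BMNZ}, we find
\[
E[\Delta]\le2(1-3^{-H})m+4\sqrt{2H}\,E\Big[\sup_{[0,1]}|W|\Big]\le C\sqrt H .
\]
Conditioning on $X'$ and applying Jensen's inequality gives
\begin{align*}
m\ge E[\max(X_\theta,X_{\theta'})]&=E[X'_\theta]+E\big[(\sqrt{2H}(W_{\theta'}-W_\theta)-\Delta)^+\big]\\
&\ge y+\sqrt H\,E\big[(N/\sqrt3-C)^+\big].
\end{align*}
The bounds on $1-y/m$ now follow from \eqref{eq:BMNZ}.
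\end{proof}

\begin{remark}
Theorem~\ref{thm:fbm} concerns continuous exercise. With $n$ exercise dates in $(0,1]$, even the prophet value is at most $\sqrt{\log(n+1)}$, because $U_t$ has variance $1/2$. For very small $H$, the values with $100$ dates in \cite{BCJ,BPS} therefore lie far below $y$.
\end{remark}

\subsection{The value of memory}

The rule \eqref{eq:rule} remembers a single number, the running integral of $X$. A classical exercise boundary remembers nothing, and this costs a logarithmic factor.

\begin{proposition}
For continuous nonincreasing $g:[0,1]\to\R$, let $\tau_g=\inf\{t:X_t\ge g(t)\}\wedge1$. As $H\to0$,
\[
\sup_gE[X_{\tau_g}]\le\Big(1-\big(\tfrac12-o(1)\big)H\log\frac1H\Big)m .
\]
\end{proposition}

\begin{proof}
We may assume $g(0)>0$, since otherwise $\tau_g=0$. On $\{\tau_g<1\}$ we then have $U_{\tau_g}=g(\tau_g)+U_0$. Put $d=mH\log(1/H)$ and
\[
I_0=\{t\in[H,1]:|g(t)+U_0-m|\le d\}.
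\]
This is a possibly empty interval determined by $U_0$. Its mean length is at most $2d$, because the density of $U_0$ is bounded by $1$. Enlarge it, measurably in $U_0$, to an interval $I\subset[H,1]$ of length $\delta=\max(|I_0|,H)$.

If $\tau_g\in[H,1)\setminus I_0$, then either $U_{\tau_g}<m-d$ or $M>m+d$. In the latter case $M\le m-d+2(M-m)$. Since $m-d\le H^Hm$, in all cases
\begin{equation}\label{eq:memory}
U_{\tau_g}\le\max\Big\{H^Hm,\ \sup_{[0,H]}U,\ \sup_{[1-H,1]}U,\ \sup_IU\Big\}+2(M-m)^+ .
\end{equation}

Let $U_0'$ be a copy of $U_0$ independent of $U$. The process $\widetilde U_t=U_t+(1-t^{2H})(U_0'-U_0)$ has the law of $U$ on $[0,1]$ and is independent of $U_0$. On $[H,1]$ it differs from $U$ by at most $2H\log(1/H)|U_0'-U_0|$. We apply \eqref{eq:conc} to $\sup_I\widetilde U$ conditionally on $U_0$, and to the other suprema in \eqref{eq:memory} directly. With Jensen's inequality this gives
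\begin{align*}
E[X_{\tau_g}]&\le mE[\delta^H]+C\sqrt{H\log(1/H)}\\
&\le m(2d+H)^H+C\sqrt{H\log(1/H)} .
\end{align*}
By \eqref{eq:BMNZ}, $2d+H=H^{1/2+o(1)}$, and the last term is $o(d)$.
\end{proof}

\appendix
\section{Technical details}

\subsection{Proofs in Section~\ref{sec:mean}}\label{app:mean}

\begin{proof}[Convergence of \eqref{eq:extremal}]
Fix $r\ge1$. Since $L^b$ is monotone,
\[
E\Big[\sup_{|t|\le r}|bt-L_t^b|\Big]\le br+E[L^b_r-L^b_{-r}]=3br .
\]
For $b\ge1$, cover $[-r,r]$ by at most $3rb^2$ intervals of length $b^{-2}$. By \eqref{eq:osc} and stationarity, the supremum of $Q^b$ on each of them has $L^q$-norm at most $C_q/b$, for every $q\ge1$. Hence
\[
E\Big[\sup_{|t|\le r}Q^b_t\Big]\le C_q(3r)^{1/q}b^{2/q-1}.
\]
Choose $q\ge2/\epsilon$. By \eqref{eq:nu}, the suprema over $[-r,r]$ of the integrands in \eqref{eq:extremal} are almost surely $\nu$-integrable. Continuity follows by dominated convergence.
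\end{proof}

\subsection{Proofs in Section~\ref{sec:deadline}}\label{app:deadline}

\begin{proof}[The bound on $\kappa$ in Proposition~\ref{prop:trough}]
Using $Y^b\ge0$ for $b\ge1$ and \eqref{eq:dom} for $b<1$, we get
\[
\sup_{[0,1]}X-X_1\le F+Ce^n(1+\osc_{[0,1]}B),\qquad F=\int_1^\infty Y^b_1\,b^{-1-2H}db .
\]
Here $E[F]=n/(2H)\le m$. So it suffices to show that $\operatorname{Var}F\le Ce^{2n}/H$.

Write $Q^b_1=\sup_{s\ge0}(W_s-bs)$, where $W_s=B_{1-s}-B_1$. Fix $b\le b'$ and put $h=1/(bb')$. The first maximizer for $Q_1^{b'}$ has mean $1/(2b'^2)$ by Lemma~\ref{lem:identity}. Therefore $Q_1^{b'}$ equals $\sup_{s\le h}(W_s-b's)$ outside an event of probability at most $b/(2b')$. On the other hand,
\[
\Big|Q^b_1-\sup_{s\ge h}\big(W_s-W_h-b(s-h)\big)\Big|\le\sup_{[0,h]}|W|+bh,
\]
and $2b$ times the right-hand side has mean at most $C\sqrt{b/b'}$.

The two approximations are independent, and $\varphi$ is bounded by $e^n$ and $e^n$-Lipschitz. It follows that $|\operatorname{Cov}(Y_1^b,Y_1^{b'})|\le Ce^{2n}\sqrt{b/b'}$. Thus
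\[
\operatorname{Var}F\le Ce^{2n}\int_1^\infty\!\int_b^\infty\sqrt{b/b'}\,(bb')^{-1-2H}db'\,db\le\frac{Ce^{2n}}H .\qedhere
\]
\end{proof}

\subsection{Proofs in Section~\ref{sec:fbm}}\label{app:fbm}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
For $h=|t-s|\le1$,
\[
E[(J_t-J_s)^2]=\frac{h^2}{2H}\Big(1-\frac{h^{2H}}{(1+H)(1+2H)}\Big)\le h^2\Big(\log\frac1h+\frac32\Big).
\]
Hence $E[(J_t-J_s)^8]\le Ch^6$. Kolmogorov's criterion bounds the $\frac12$-H\"older norm of $J$ in $L^8$, uniformly in $H$. So $E[\Xi^2]\le C$.

For \eqref{eq:conc} we use the argument of Dekking and Host~\cite{DH}. The variable $M'=\sup_{[2,3]}U$ is an independent copy of $M$. Since $E[(U_t-U_s)^2]\le|t-s|^{2H}$ for all $s,t$, the Sudakov--Fernique inequality gives $E[\sup_{[0,3]}U]\le3^Hm$. By \eqref{eq:BMNZ},
\begin{equation}\label{eq:DH}
E|M-m|\le E|M-M'|=2\big(E[M\vee M']-m\big)\le C\sqrt H .
\end{equation}
Comparing covariances, $(U_{\delta t})_{t\in[0,1]}$ has the law of $\delta^HU+\sigma_\delta N$, where $\sigma_\delta^2=(1-\delta^{2H})/2\le H\log(1/\delta)$. Together with \eqref{eq:DH}, this proves \eqref{eq:conc}.

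For \eqref{eq:tail}, put $j=\lceil1/\delta\rceil$ and $h=\delta/(2j)\ge\delta^2/4$. Choose $j$ subintervals of $I$ of length $h$ at mutual distance at least $h$. On their union, compare $U$ with the process given by $\sigma_hN$ plus an independent, time-rescaled copy of $h^HU$ on each subinterval. The covariances agree within each subinterval. Between different subintervals, those of $U$ are at most $\sigma_h^2$. By Slepian's inequality, $\sup_IU$ stochastically dominates
\[
h^H\max_{i\le j}M_i+\sigma_hN,
\]
where the $M_i$ are independent copies of $M$.

By \eqref{eq:DH}, $P(M\ge m-C\sqrt H)\ge1/2$ for a suitable $C$. Using \eqref{eq:BMNZ}, we get $h^H\max_iM_i\ge m-C\sqrt H\log(e/h)$ outside an event of probability at most $2^{-j}$. For $\delta$ below an absolute constant, $C\log(e/h)\le1/(8\delta)$. The probability in \eqref{eq:tail} is then at most
\[
2^{-1/\delta}+P\Big(\sqrt{\log(4/\delta^2)}\,N\le-\frac1{8\delta}\Big)\le C\delta^2 .
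\]
For the remaining $\delta$ we enlarge $C$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BB} F. Baccelli and P. Br\'emaud. \emph{Elements of Queueing Theory}. Springer, 2nd edition, 2003.
\bibitem{BJY} M. T. Barlow, S. D. Jacka and M. Yor. Inequalities for a pair of processes stopped at a random time. \emph{Proc. London Math. Soc.} 52, 1986.
\bibitem{BHRS} C. Bayer, P. Hager, S. Riedel and J. Schoenmakers. Optimal stopping with signatures. \emph{Ann. Appl. Probab.} 33, 2023.
\bibitem{BPS} C. Bayer, L. Pelizzari and J. Schoenmakers. Primal and dual optimal stopping with signatures. arXiv:2312.03444.
\bibitem{BCJ} S. Becker, P. Cheridito and A. Jentzen. Deep optimal stopping. \emph{J. Mach. Learn. Res.} 20, 2019.
\bibitem{Bisewski} K. Bisewski. Lower bound for the expected supremum of fractional Brownian motion using coupling. arXiv:2201.00706.
\bibitem{BMNZ} K. Borovkov, Y. Mishura, A. Novikov and M. Zhitlukhin. Bounds for expected maxima of Gaussian processes and their discrete approximations. \emph{Stochastics} 89, 2017.
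\bibitem{CFLLOT} I. Chevyrev, E. Ferrucci, D. Lee, T. Lyons, H. Oberhauser and N. Tapia. Orthogonal polynomials on path-space. arXiv:2602.18808.
\bibitem{DH} F. M. Dekking and B. Host. Limit distributions for minimal displacement of branching random walks. \emph{Probab. Theory Related Fields} 90, 1991.
\bibitem{Groeneboom} P. Groeneboom. The concave majorant of Brownian motion. \emph{Ann. Probab.} 11, 1983.
\bibitem{HK} T. P. Hill and R. P. Kertz. A survey of prophet inequalities in optimal stopping theory. \emph{Contemp. Math.} 125, 1992.
\bibitem{HSSWZ} B. Horvath, W. Su, W. Su, B. Wang and R. Zhang. How fast do signatures learn? Statistical theory and applications for path regression. arXiv:2607.17865.
\bibitem{KS} U. Krengel and L. Sucheston. On semiamarts, amarts, and processes with finite value. In \emph{Probability on Banach Spaces}. Dekker, 1978.
\bibitem{Loynes} R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. \emph{Proc. Cambridge Philos. Soc.} 58, 1962.
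\bibitem{NV} A. Novikov and E. Valkeila. On some maximal inequalities for fractional Brownian motions. \emph{Statist. Probab. Lett.} 44, 1999.
\bibitem{Pastukhov} S. V. Pastukhov. On some probabilistic-statistical methods in technical analysis. \emph{Theory Probab. Appl.} 49, 2005.
\bibitem{PU} M. Peligrad and S. Utev. A new maximal inequality and invariance principle for stationary sequences. \emph{Ann. Probab.} 33, 2005.
\bibitem{Rogers} L. C. G. Rogers. Monte Carlo valuation of American options. \emph{Math. Finance} 12, 2002.
\bibitem{SC} E. Samuel-Cahn. A difference prophet inequality for bounded i.i.d. variables, with cost for observations. \emph{Ann. Probab.} 20, 1992.
\bibitem{WMB} P. Wu, J.-F. Muzy and E. Bacry. From rough to multifractal volatility: the log S-fBM model. \emph{Physica A} 604, 2022.
\end{thebibliography}

\end{document}
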